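# Off-Policy Boosting with an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of boosting are needed to optimize a policy on logged bandit feedback. The existing guarantee, due to London et al. (2023), depends on the learned ensemble weights, and we show that their algorithm can stall even when the base learner has a constant edge in every round. We give an algorithm that competes with any policy against which the base learner has an edge. When that policy is empirically optimal, the excess empirical risk decays exponentially. On noisy logs, the algorithm recovers any fixed fraction of that policy's gain over random actions in a number of rounds that is logarithmic in the noise-to-signal ratio, whereas earlier agnostic boosting bounds are quadratic. A lower bound for all black-box boosters matches our guarantee up to a universal constant, and matches its leading constant in the limit of small edge and low signal.

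## 1 INTRODUCTION

Boosting turns a weak learning algorithm into a strong one by calling it repeatedly. The number of calls determines both the cost of training and the size of the deployed model. London et al. (2023) brought this approach to logged bandit feedback with an algorithm called BOPL, which boosts an importance-weighted estimate of a policy's reward. Their main theorem bounds the excess empirical risk after $T$ rounds by

$$\Delta_0\exp\Big(-\frac{\omega}{4\Delta_0}\sum_{t=1}^T\alpha_t^2\Big),\tag{1}$$

where $\Delta_0$ is the excess empirical risk of the uniform policy, $\omega$ is the scale of the base learner, and $\alpha_t$ are the ensemble weights.

This result leaves two questions open. The first is convergence. The proof of (1) also gives $\frac{\omega}{4}\sum_t\alpha_t^2\le\Delta_0$, so the bound is never smaller than $\Delta_0/e$. The second is the choice of benchmark. Excess risk is measured against the best of all policies, which typically memorizes the log. A policy that generalizes may remove only a tiny part of $\Delta_0$, and one would like to know how quickly boosting recovers that part.

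In this paper, we answer both questions. Suppose there are $K$ actions, and the base learner has edge $\gamma$ against an unknown policy with excess risk at most $\tau^\star\Delta_0$. We show that the minimax number of rounds needed to reach excess risk $\tau\Delta_0$ is

$$\Theta\left(\frac{K^2}{\gamma^2}\cdot\frac{m^2\ln(1/m)}{(\tau-\tau^\star)^2}\right),\qquad m=\min\{\tau,1-\tau\},\tag{2}$$

for all $K\ge2$, $\gamma\le1/30$ and $0\le\tau^\star<\tau\le(1+\tau^\star)/2$. The last condition says that the target retains at least half of the unknown policy's gain over random actions. The constants are universal, so the sample size, rewards and propensities matter only through $\tau^\star$ and $\tau$.

The upper bound is attained by an algorithm we call *TOPB* (*targeted off-policy boosting*). It has closed-form ensemble weights and needs to know neither $\gamma$ nor $\tau^\star$. At $\tau^\star=0$, formula (2) gives exponential convergence. For $\tau^\star$ near one, which is the usual situation with noisy logs, it says that noise costs only a logarithmic factor. In the latter regime we also identify the optimal leading constant for small edges, and TOPB attains it.

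## 2 RELATED WORK

BOPL performs gradient descent on a bounded, non-convex loss. Duffy and Helmbold (1999) showed that such losses need not yield boosting algorithms, and our counterexample for BOPL is in the same spirit. If the base learner has an edge against *every* policy, one can obtain exponential convergence by fitting an empirically optimal policy with AdaBoost.MR (Schapire and Singer, 1999), and the dependence on $K$ is then better than in (2). That assumption requires the ensemble to be able to fit the noise in the log. We assume an edge against only one unknown policy.

Our assumption comes from agnostic boosting, where $O(\gamma^{-2}\epsilon^{-2})$ calls suffice for excess classification error $\epsilon$ (Kalai and Kanade, 2009; Brukhim et al., 2020). Hazan and Singh (2021) obtain error $O(G/(\gamma\sqrt T))$ for $G$-Lipschitz losses on the simplex, and Brukhim et al. (2022) extend this approach to reinforcement learning. For logged feedback, $G$ is the largest absolute importance-weighted reward. More recent work improves the sample complexity without reducing the number of calls (Ghai and Singh, 2024, 2025; da Cunha et al., 2026). All of these call bounds grow at least quadratically as the gain to be recovered shrinks.

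The closest work to our algorithm is on entropy-regularized soft-margin boosting (Warmuth et al., 2008; Glocer, 2009; Shalev-Shwartz and Singer, 2010) and the hardcore lemma. For two actions and $\tau\le1/2$, the order of our upper bound can be obtained from Barak et al. (2009) with the rounding of Holenstein (2005), and we do not claim that case as new. We combine their ideas with the multiclass hinge loss of Lee et al. (2004) and the moment bound of Bennett (1962). Taking a target risk as input goes back to Freund (2001). Our contributions are the low-signal rate, the dependence on $K$, and the matching lower bounds.

Freund (1995) and Lu et al. (2011) proved lower bounds for realizable boosting and for hardcore set proofs. We borrow Freund's device of answering with random predictors while correcting the heaviest examples. Our threshold construction was suggested by the extremal martingales of Mertens and Zamir (1977).

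## 3 PRELIMINARIES

Let $\mathcal A$ be a set of $K\ge2$ actions. A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal A$ to each context $x$. We write $u_+=\max\{u,0\}$, $\ell(u)=\ln(1+e^u)$ and $\sigma=\ell'$. The binary entropy is

$$H(\tau)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)=\min_u\{\ell(u)-\tau u\}.$$

### 3.1 Off-Policy Learning

The data $(x_i,a_i,p_i,r_i)_{i=1}^n$ consist of contexts, actions, propensities $p_i>0$ and rewards $r_i\in\mathbb R$. Contexts may repeat. The inverse propensity estimate of the risk is

$$\hat R(\pi)=-\frac1n\sum_{i=1}^n\frac{r_i}{p_i}\pi(a_i\mid x_i)=-\langle\hat r,\pi\rangle,\qquad \hat r(x,a)=\frac1n\sum_{i:(x_i,a_i)=(x,a)}\frac{r_i}{p_i}.$$

Here inner products sum over all distinct logged contexts and all actions. Define the costs $c(x,a)=\max_b\hat r(x,b)-\hat r(x,a)\ge0$. The excess empirical risk is then

$$\Delta(\pi)=\hat R(\pi)-\inf_{\pi'}\hat R(\pi')=\langle c,\pi\rangle .$$

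The uniform policy has excess risk $\Delta_0=\frac1K\sum_{x,a}c(x,a)$. We assume $\Delta_0>0$, since otherwise every policy is optimal. Thus $D=c/(K\Delta_0)$ is a distribution on context-action pairs, and $\Delta(\pi)=K\Delta_0\,\mathbb E_D[\pi]$. Our upper bounds use only the linearity of $\hat R$, so they also cover doubly robust estimates.

We call $\Delta_0-\Delta(\pi)$ the *lift* of $\pi$. It is the estimated reward that $\pi$ gains over random actions.

### 3.2 Weak Learning

A *query* is an array $g$, indexed by logged contexts and actions, with $\sum_ag(x,a)=0$ for every $x$. BOPL's gradients have this form. A *base learner* answers a query with a predictor $f(x,a)\in[-1,1]$. Its answer may depend on earlier queries.

**Definition 1.** A base learner has *edge* $\gamma\in(0,1]$ against a policy $\pi^\star$ if its answer to every query satisfies

$$\langle g,f\rangle\ \ge\ \gamma\langle g,2\pi^\star-1\rangle=2\gamma\langle g,\pi^\star\rangle.\tag{3}$$

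We call $\pi^\star$ the *comparator*. It is not known to the boosting algorithm.

### 3.3 Ensemble Policies

We center each predictor by setting

$$\tilde f(x,a)=\frac12\Big(f(x,a)-\frac1{K-1}\sum_{b\ne a}f(x,b)\Big)\in[-1,1].$$

An ensemble $F=\sum_t\alpha_t\tilde f_t$ then satisfies $\sum_aF(x,a)=0$. Its *softmax policy* is proportional to $e^{\beta F(x,a)}$. Centering only rescales a predictor and shifts it by a function of $x$, so this is a softmax ensemble policy in the sense of London et al. (2023). For $\theta>0$, we also define the *rectified policy*

$$\pi_{F,\theta}(a\mid x)=\frac{(\theta+F(x,a))_+}{\sum_b(\theta+F(x,b))_+}.$$

## 4 TARGETED OFF-POLICY BOOSTING

We first show that a better analysis of BOPL would not be enough. The proof is in Appendix B.1.

**Proposition 1.** *For every rational $\gamma\in(0,1)$, there are a dataset with $K=2$ and a symmetric class of $\{\pm1\}$-valued predictors with the following properties. Every query has an answer in the class with $\langle g,f\rangle\ge\gamma\|g\|_1$. Nevertheless, BOPL with an exact base learner and a fixed tie-breaking order has $\Delta(\pi_T)\ge(1-\gamma)\Delta_0$ for all $T$.*

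This is consistent with (1). It does refute the inference, in Appendix D.2 of London et al. (2023), that a weighted error bounded away from $1/2$ yields exponential decay.

### 4.1 Deriving the TOPB Algorithm

Fix a target $\tau\in(0,1)$. The denominator of the rectified policy is at least $K\theta$, so $\Delta(\pi_{F,\theta})\le\Delta_0\,\mathbb E_D[\ell(\theta+F)]/\theta$. The target is therefore met as soon as the convex potential

$$\Phi(F,\theta)=\mathbb E_D[\ell(\theta+F)]-\tau\theta$$

is nonpositive. TOPB alternates between adding a predictor and minimizing $\Phi$ over $\theta$.

> **Algorithm 1: Targeted Off-Policy Boosting (TOPB)**
>
> **Input:** base learner; target $\tau\in(0,1)$.
>
> Set $F_0=0$ and $\theta_0=\ln\frac{\tau}{1-\tau}$. For $t=1,2,\dots$:
>
> 1. Set $\lambda_t=\sigma(\theta_{t-1}+F_{t-1})$.
> 2. Obtain $f_t$ from the query $g_t(x,a)=\frac1K\sum_bc(x,b)\lambda_t(x,b)-c(x,a)\lambda_t(x,a)$.
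> 3. Set $\kappa_t=-\mathbb E_D[\lambda_t\tilde f_t]$, negating $f_t$ if necessary so that $\kappa_t\ge0$.
> 4. Set $V_t=\mathbb E_D[\lambda_t(1-\lambda_t)\tilde f_t^2]$ and $\alpha_t=\ln(1+\kappa_t/V_t)$, with $\alpha_t=0$ if $V_t=0$.
> 5. Set $F_t=F_{t-1}+\alpha_t\tilde f_t$, and let $\theta_t$ solve $\mathbb E_D[\sigma(\theta_t+F_t)]=\tau$.
> 6. If $\Phi(F_t,\theta_t)\le0$, return $\pi_{F_t,\theta_t}$.

The equation in line 5 has a unique solution, because its left side increases continuously from 0 to 1. It keeps $\mathbb E_D[\lambda_t]=\tau$ in every round, which has two effects. Every comparator that beats the target is positively correlated with the query. Also, the curvature $V_t$ is at most $\tau(1-\tau)$. The initial potential is $H(\tau)$, so both the distance to be covered and the curvature are small when $\tau$ is near either zero or one.

### 4.2 Analysis of TOPB

For $0\le\tau^\star<\tau<1$, we write throughout

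$$m=\min\{\tau,1-\tau\},\qquad L=\ln\frac1m,\qquad\delta=\frac{\tau-\tau^\star}{m}.$$

Our main upper bound is proved in Appendix A.2.

**Theorem 1.** *Run Algorithm 1 on any dataset with target $\tau\in(0,1)$.*

*(a) The returned policy satisfies $\Delta(\pi)\le\tau\Delta_0$. The softmax policy of the same ensemble, with any $\beta\ge1$, has excess risk at most $K\tau\Delta_0$.*

*(b) For any base learner, the algorithm has stopped by round $T$ if*

$$\sum_{t=1}^T\frac{\kappa_t^2}{2\tau(1-\tau)+2\kappa_t/3}\ \ge\ H(\tau).$$

*(c) If the base learner has edge $\gamma$ against a policy with $\Delta(\pi^\star)\le\tau^\star\Delta_0$, where $\tau^\star<\tau$, then the number of rounds is at most*

$$\left\lceil2\Big(1+\frac{\gamma\delta}{3(K-1)}\Big)\frac{(K-1)^2(L+1)}{\gamma^2\delta^2}\right\rceil.\tag{4}$$

**Exponential convergence.** Since $\kappa_t\le\tau$ and $H(\tau)\le\tau\ln(e/\tau)$, part (b) applies whenever $\tau\ge\exp(1-\frac38\sum_t(\kappa_t/\tau)^2)$. If the comparator is empirically optimal, the proof shows that $\kappa_t/\tau\ge\gamma/(K-1)$. Choosing the target accordingly gives

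$$\Delta(\pi)\le\Delta_0\exp\Big(1-\frac{3\gamma^2T}{8(K-1)^2}\Big)$$

within $T$ rounds, whenever the exponent is negative. This applies, in particular, to the instance of Proposition 1.

**Noisy logs.** Suppose the comparator has lift $0<\Lambda\le\Delta_0/2$. For $\eta\in(0,1/2]$, take $\tau=1-(1-\eta)\Lambda/\Delta_0$. Then TOPB attains lift $(1-\eta)\Lambda$ in

$$O\Big(\frac{K^2}{\gamma^2\eta^2}\ln\frac{\Delta_0}{\Lambda}\Big)\tag{5}$$

rounds. The ratio $\Delta_0/\Lambda$ compares what can be gained by memorizing the log with what the comparator gains. Since $\Delta_0\le\frac1n\sum_i|r_i|/p_i$, the propensities enter (5) only through the logarithm of an average. In contrast, the bound of Hazan and Singh (2021) requires order $G^2/(\gamma\eta\Lambda)^2$ rounds, where $G=\max_i|r_i|/p_i\ge\Delta_0$. With $K=2$, (5) also improves the round complexity of ordinary agnostic classification when the best correlation is small.

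**The role of rectification.** Softmax policies cannot match every comparator. Take two actions and two contexts, with $\hat r(x_1,1)=1$, $\hat r(x_2,1)=-1$ and $\hat r(\cdot,2)=0$. A comparator that plays action 1 with probabilities $1$ and $3/4$ has lift $1/4$. If the base learner always returns $\gamma(2\pi^\star-1)$, every softmax ensemble has lift $(\tanh2y-\tanh y)/2$ for some $y$, and this is less than $1/5$.

### 4.3 Optimality

A *$T$-call booster* sees the dataset and all parameters, and makes at most $T$ adaptive queries. It may be randomized and computationally unbounded. It outputs a policy of the form

$$\pi(\cdot\mid x)=\varphi\big(f_1(x,\cdot),\dots,f_T(x,\cdot)\big),$$

where the map $\varphi$ is arbitrary and is chosen after all answers are seen. Some restriction of this kind is necessary, since a lookup table has zero excess risk.

We say that the booster *succeeds* if $\Delta(\pi)\le\tau\Delta_0$ with probability at least $1/2$, for every dataset and base learner satisfying the hypothesis of Theorem 1(c). Let $T^\star$ be the least $T$ for which some $T$-call booster succeeds.

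**Theorem 2.** *Let $K\ge2$, $0\le\tau^\star<\tau<1$ and $\delta\le1$.*

*(a) If $\gamma\le1/30$, then $T^\star\ge10^{-6}K^2L/(\gamma^2\delta^2)$.*

*(b) Fix $K$, $\delta$ and $\eta\in(0,1)$. For every $\tau$ close enough to one, and then every sufficiently small $\gamma$,*

$$(2-\eta)\frac{(K-1)^2L}{\gamma^2\delta^2}\ \le\ T^\star\ \le\ (2+\eta)\frac{(K-1)^2L}{\gamma^2\delta^2}.$$

*The lower bounds hold even for deterministic comparators and $\{\pm1\}$-valued predictors.*

The proof is in Appendices B.2 and B.3. Together, Theorems 1 and 2 establish (2). In particular, the logarithm in (5) cannot be removed by relabeling the data or by aggregating the predictors in a more elaborate way.

### 4.4 Searching for the Target

In practice $\tau^\star$ is unknown, so it is unclear which target to request. A search over targets, given in Appendix A.3, resolves this at little cost.

**Proposition 2.** *There is a procedure, whose only parameter is $\gamma$, with the following property. Under the hypothesis of Theorem 1(c), and simultaneously for every $\tau$ with $0<\delta\le1$, it has produced a policy with $\Delta(\pi)\le\tau\Delta_0$ after*

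$$O\Big(\frac{K^2L}{\gamma^2}\big(\delta^{-2}+\ln(1+L)\big)\Big)$$

*calls. If $\tau^\star=0$, then $O(K^2L/\gamma^2)$ calls suffice.*

### 4.5 Base Learners

**Binary classification.** A query is a classification problem with weights $|g(x,a)|$ and labels $\operatorname{sgn}g(x,a)$, as in BOPL. A weighted error of at most $(1-\gamma)/2$ means that $\langle g,f\rangle\ge\gamma\|g\|_1$, which implies (3) for every policy. Much less is needed. For example, exact maximization over a class has edge $\gamma$ against every $\pi^\star$ for which $\gamma(2\pi^\star-1)$ lies in the convex hull of the class.

**Policies.** The base learners of Hazan and Singh (2021) and Brukhim et al. (2022) return a policy $h$. With zero additive error, they satisfy $\langle g,h\rangle\ge\gamma\langle g,\pi^\star\rangle$, which is (3) for $f=2h-1$. TOPB exploits this structure without modification, as we prove in Appendix A.4.

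**Proposition 3.** *In the setting of Theorem 1(c), suppose that $\delta\le1$ and that every answer has the form $2h-1$ for a policy $h$. Then Algorithm 1 stops within $\lceil6(K-1)(L+1)/(\gamma^2\delta^2)\rceil$ rounds.*

For such base learners, the factor $K^2$ in (5) becomes $K$.

## 5 CONCLUSIONS AND FUTURE WORK

We characterized the round complexity of off-policy boosting, from logs that can be fit perfectly to logs that are almost entirely noise, and showed that one algorithm is optimal across this range. Our results concern empirical risk. It would be useful to combine them with generalization bounds that require coverage of the comparator only. We also leave open the leading constant away from the low-signal limit, and a lower bound matching Proposition 3.

## A EXCESS RISK ANALYSIS

This appendix proves the upper bounds. We write $\Phi_t=\Phi(F_t,\theta_t)$.

### A.1 Technical Lemmas

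**Lemma 1.** *Suppose that $\sum_aF(x,a)=0$ for all $x$ and that $\Phi(F,\theta)\le0$. Then $\theta>0$ and $\Delta(\pi_{F,\theta})\le\tau\Delta_0$. For $\beta\ge1$, the softmax policy of $F$ has excess risk at most $K\tau\Delta_0$.*

*Proof.* We have $\tau\theta\ge\mathbb E_D[\ell(\theta+F)]>0$. Since $\sum_b(\theta+F(x,b))_+\ge K\theta$ and $u_+\le\ell(u)$,

$$\Delta(\pi_{F,\theta})=K\Delta_0\,\mathbb E_D[\pi_{F,\theta}]\le\Delta_0\,\mathbb E_D[\ell(\theta+F)]/\theta\le\tau\Delta_0 .$$

Since $\max_bF(x,b)\ge0$, each softmax probability is at most $\min\{1,e^{F}\}$. If $F\ge0$, then $\ell(\theta+F)\ge\theta$. If $F<0$, concavity of $y\mapsto\ln(1+e^\theta y)$ gives $\ell(\theta+F)\ge e^F\ell(\theta)\ge\theta e^F$. Each softmax probability is thus at most $\ell(\theta+F)/\theta$, and the last claim follows. ∎

**Lemma 2.** *For $u\in\mathbb R$, $|z|\le1$, $\alpha\ge0$ and $\lambda=\sigma(u)$,*

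$$\ell(u+\alpha z)-\ell(u)\le\alpha\lambda z+\lambda(1-\lambda)z^2(e^\alpha-1-\alpha).$$

*Proof.* Let $B$ be Bernoulli with mean $\lambda$, and let $Y=z(B-\lambda)$. The left side equals

$$\ln(1-\lambda+\lambda e^{\alpha z})=\alpha\lambda z+\ln\mathbb Ee^{\alpha Y}.$$

As $|Y|\le1$, the exponential series gives $e^{\alpha Y}\le1+\alpha Y+Y^2(e^\alpha-1-\alpha)$. Take expectations and use $\ln(1+s)\le s$. ∎

### A.2 Proof of Theorem 1

Part (a) is Lemma 1.

For part (b), note that $\Phi_0=H(\tau)$ and that $\theta_t$ minimizes $\Phi(F_t,\cdot)$. By Lemma 2 and the choice of $\alpha_t$,

$$\Phi_{t-1}-\Phi_t\ \ge\ \alpha_t\kappa_t-V_t(e^{\alpha_t}-1-\alpha_t)=(V_t+\kappa_t)\alpha_t-\kappa_t=:d_t.\tag{6}$$

If $V_t=0$, then $\kappa_t=d_t=0$. Otherwise, the standard inequality $(1+s)\ln(1+s)-s\ge s^2/(2+2s/3)$, applied at $s=\kappa_t/V_t\ge0$, gives

$$d_t\ge\frac{\kappa_t^2}{2V_t+2\kappa_t/3}.$$

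Since $\mathbb E_D[\lambda_t]=\tau$, Jensen's inequality gives $V_t\le\tau(1-\tau)$. Summing (6) shows that the condition in (b) implies $\Phi_T\le0$.

For part (c), observe that $f(x,a)-\frac1K\sum_bf(x,b)=\frac{2(K-1)}K\tilde f(x,a)$. Hence, for any predictor $f$,

$$\langle g_t,f\rangle=-2(K-1)\Delta_0\,\mathbb E_D[\lambda_t\tilde f].$$

Because $\lambda_t\le1$ and $c\ge0$,

$$\langle g_t,\pi^\star\rangle=\tau\Delta_0-\langle c\lambda_t,\pi^\star\rangle\ge(\tau-\tau^\star)\Delta_0 .$$

Condition (3) therefore shows that $f_t$ is never negated, and that

$$\kappa_t\ge\kappa:=\frac{\gamma\delta m}{K-1}.\tag{7}$$

Each summand in (b) is increasing in $\kappa_t$, so it is at least $\kappa^2/(2m+2\kappa/3)$. Finally, $H(\tau)\le m(L+1)$. The condition in (b) thus holds once $T\ge2m(L+1)(m+\kappa/3)/\kappa^2$, which gives (4). ∎

### A.3 Proof of Proposition 2

For $s\in\mathbb R$ and $\eta\in(0,1]$, the *test* $(s,\eta)$ runs Algorithm 1 with target $\sigma(s)$. It allows the number of rounds in (4), computed with $\sigma(s-\eta)$ in place of $\tau^\star$, and *passes* if a policy is returned. Let $s^\star=\sigma^{-1}(\tau^\star)\in[-\infty,\infty)$. By Theorem 1, a failed test implies $s^\star>s-\eta$.

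The function $\ln\sigma'$ is 1-Lipschitz, and $\sigma'(s)$ is within a factor of two of $\min\{\sigma(s),1-\sigma(s)\}$. The value of $\delta$ used by the test therefore lies in $[\eta/(2e),e\eta]$. Consequently, the test makes $O(K^2(1+|s|)/(\gamma\eta)^2)$ calls.

The procedure has three phases.

1. Test $(2^k,1)$ for $k=0,1,\dots$ until a test passes, and set $u=2^k$.
2. Test $(-2^k,1)$ for $k=0,1,\dots$ until a test fails, and set $l=-2^k-1$.
3. Repeatedly test $s=(l+u)/2$ with $\eta=\min\{1,(u-l)/4\}$. On a pass set $u=s$, and on a failure set $l=s-\eta$.

Fix $\tau$ and let $s_\tau=\sigma^{-1}(\tau)$. Then $|s_\tau|\le L$ and $s_\tau-s^\star\ge\ln(1+\delta)\ge\delta/2$. We count calls up to the first pass at a point $s\le s_\tau$, which produces the required policy.

Phase 1 ends once $2^k\ge L+1$. In phase 2, a test with $2^k\ge L$ either fails or is the required pass. So every tested point has $|s|=O(L)$, and these two phases make $O(K^2L/\gamma^2)$ calls. If $\tau^\star=0$, no test fails and we are done.

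In phase 3, until the required pass, we have $l<s^\star$ and $u>s_\tau$, so $u-l>\delta/2$. Each test multiplies $u-l$ by at most $3/4$. There are thus $O(\ln(1+L))$ tests with $\eta=1$, and the values of $\eta^{-2}$ in the remaining tests sum to $O(\delta^{-2})$. ∎

### A.4 Proof of Proposition 3

Let $b=1/(K-1)$. For $f=2h-1$ we have $\tilde f=(Kh-1)/(K-1)\in[-b,1]$, and therefore $\tilde f^2\le(1-b)\tilde f+b$.

If $\tau\le1/2$, this gives $V_t\le\mathbb E_D[\lambda_t\tilde f_t^2]\le bm$. If $\tau>1/2$, it gives

$$V_t\le\mathbb E_D[(1-\lambda_t)\tilde f_t^2]\le(1-b)\big(\mathbb E_D[\tilde f_t]+\kappa_t\big)+bm .$$

From $\ell(u)\ge\tau u+H(\tau)$, we get $H(\tau)\ge\Phi_T\ge H(\tau)+\tau\,\mathbb E_D[F_T]$. Hence $\sum_t\alpha_t\mathbb E_D[\tilde f_t]\le0$, and in both cases

$$\sum_{t\le T}\alpha_tV_t\le\sum_{t\le T}\alpha_t(\kappa_t+bm).$$

The inequality $\ln(1+s)\ge s/(1+s/2)$ gives $d_t\ge\alpha_t\kappa_t/2$ in (6). In particular, $\kappa_t\le\alpha_t(V_t+\kappa_t)$. If the algorithm has not stopped after $T$ rounds, it also gives $\sum_t\alpha_t\kappa_t<2H(\tau)$. Combining these facts with (7),

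$$T\kappa\le\sum_{t\le T}\alpha_t(2\kappa_t+bm)<2H(\tau)\Big(2+\frac1{\gamma\delta}\Big)\le\frac{6m(L+1)}{\gamma\delta}.$$

Dividing by $\kappa=b\gamma\delta m$ completes the proof. ∎

## B LOWER BOUNDS

### B.1 Proof of Proposition 1

Choose $n$ so that $n(1+\gamma)/2$ is an integer. Take $n$ distinct contexts, each with logged action 1, reward 1 and propensity $1/2$. Then $\Delta_0=1$. The class consists of the predictors $f(x_i,1)=-f(x_i,2)=z_i$, where $z\in\{\pm1\}^n$ and $|\sum_iz_i|\le\gamma n$.

Given a query, start from $z_i=\operatorname{sgn}g(x_i,1)$, breaking ties arbitrarily. If this vector is not in the class, flip the lightest entries of the majority sign until $n(1+\gamma)/2$ of them remain. At most a $(1-\gamma)/2$ fraction of the weight is flipped, so $\langle g,f\rangle\ge\gamma\|g\|_1$.

BOPL selects the predictor that maximizes $|\sum_i\pi(1\mid x_i)\pi(2\mid x_i)z_i|$, where $\pi$ is its current policy. If the ensemble is a multiple of a single predictor, then $\pi(1\mid x_i)\pi(2\mid x_i)$ does not depend on $i$. The objective is then a positive multiple of the objective in the first round. By induction, BOPL selects the same predictor in every round. For an ensemble equal to $s$ times this predictor, the excess risk is $1-\tanh(s)\frac1n\sum_iz_i\ge1-\gamma$. ∎

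### B.2 Constructing Hard Instances

We construct a base learner whose successive answers at each context are exchangeable. The comparator imitates the last answer, so every earlier answer correlates with the query as much as (3) requires.

Fix $T\ge1$ and $\gamma\le1/2$. Split the actions into nonempty groups $\mathcal A_+$ and $\mathcal A_-$, of sizes $k_+$ and $k_-$. Let

$$\gamma_\pm=\frac\gamma{k_\pm},\qquad\Gamma=\gamma_++\gamma_-,\qquad\rho=\frac{(1-\gamma_+)(1-\gamma_-)}{(1+\gamma_+)(1+\gamma_-)}\le e^{-2\Gamma}.$$

Let $P$ be the law of independent signs $\xi_1,\dots,\xi_T$ with mean $\gamma_+$, and let $N_t$ count the positive signs among the first $t$.

A *profile* is a function $\psi:\{0,\dots,T\}\to[0,\infty)$ with $\rho\,\psi(k)\le\psi(k+1)\le\psi(k)$ for $k<T$. Profiles form a convex set. Abbreviating $\psi(N_T)$ by $\psi$, define

$$q=\mathbb E_P[\psi],\qquad v=\frac{\mathbb E_P[\psi\,(\gamma_+-\xi_T)]}\Gamma,\qquad U=\frac{k_-+k_+q}K,\qquad B=\mathbb E_P[\min\{1,\psi\}].$$

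Up to a common factor, $U$, $q-v$ and $B$ will be the excess risks of the uniform policy, the comparator and the best policy available to the booster.

**Lemma 3.** *Suppose a profile satisfies $B>\tau U$, and either $q-v<\tau^\star U$ or $q=v$. Then no $T$-call booster succeeds.*

*Proof.* We fix a booster, draw a random instance with $M$ contexts, and let $M\to\infty$.

*The data.* Independently for each context, draw a label $y\in\{\pm1\}$ and a hidden vector $\xi$ with

$$\Pr(y=+1,\xi)=\frac{P(\xi)}{1+q},\qquad\Pr(y=-1,\xi)=\frac{\psi(N_T)P(\xi)}{1+q}.$$

Log each action of $\mathcal A_-$ once in this context, with reward $-y$ and propensity $1/K$. Up to a common positive factor, which we drop, $c(x,a)=\mathbb 1\{a\notin\mathcal A_y\}$.

*The comparator.* Let $\mu=\mathbb E[\xi_T\mid y,\xi_1,\dots,\xi_{T-1}]$. If $y=+1$, then $\mu=\gamma_+$. If $y=-1$, then

$$\frac{1+\mu}{1-\mu}=\frac{1+\gamma_+}{1-\gamma_+}\cdot\frac{\psi(N_{T-1}+1)}{\psi(N_{T-1})},$$

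so the profile condition gives $\mu\in[-\gamma_-,\gamma_+]$.

With probability $(\mu+\gamma_-)/\Gamma$, draw $a^\star$ uniformly from $\mathcal A_+$, and otherwise draw it uniformly from $\mathcal A_-$. The comparator plays $a^\star$. For any fixed zero-sum row $g$, with $g_+=\sum_{a\in\mathcal A_+}g(a)$,

$$\gamma\,\mathbb E[g(a^\star)\mid y,\xi]=g_+\,\frac{\gamma_+(\mu+\gamma_-)-\gamma_-(\gamma_+-\mu)}\Gamma=g_+\mu.\tag{8}$$

The comparator incurs a cost only when $y=-1$ and $a^\star\in\mathcal A_+$. This event has probability

$$\frac{\mathbb E_P[\psi\,(\xi_T+\gamma_-)]}{\Gamma(1+q)}=\frac{q-v}{1+q}.$$

By the law of large numbers, $\Delta(\pi^\star)/M\to(q-v)/(1+q)$ and $\Delta_0/M\to U/(1+q)$ in probability. If $q=v$, then $\Delta(\pi^\star)=0$ almost surely. Under either hypothesis, $\Delta(\pi^\star)\le\tau^\star\Delta_0$ with probability tending to one.

*The base learner.* Given the $t$-th query $g$, call the $J=\lceil M^{2/3}\rceil$ contexts with the largest $\|g(x,\cdot)\|_1$ *heavy*, breaking ties in a fixed order. The *tentative answer* equals $\operatorname{sgn}g$ on heavy contexts, with $\operatorname{sgn}0=1$. On every other context, it equals $\xi_t$ on $\mathcal A_+$ and $-\xi_t$ on $\mathcal A_-$.

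The base learner returns the tentative answer if it satisfies (3). Otherwise, it returns whichever of $\pm(2\pi^\star-1)$ has nonnegative inner product with $g$. Thus it always has edge $\gamma$.

Consider the ideal run in which all tentative answers are returned. Condition on the booster's random choices, all labels, and all values of $\xi_1,\dots,\xi_{t-1}$. This fixes the $t$-th query, and the contexts remain independent. Let $b$ be the smallest norm of a heavy row.

Each heavy context contributes at least $(1-\gamma)\|g(x,\cdot)\|_1\ge b/2$ to $\langle g,f\rangle-2\gamma\langle g,\pi^\star\rangle$. Every other context contributes $2g_+\xi_t-2\gamma g(a^\star)\in[-2b,2b]$. This contribution has conditional mean zero, by (8) and because $\xi$ is exchangeable given $y$:

$$\mathbb E[\xi_t\mid y,\xi_{<t}]=\mathbb E[\xi_T\mid y,\xi_{<t}]=\mathbb E[\mu\mid y,\xi_{<t}].$$

If $b=0$, then (3) holds. Otherwise, Hoeffding's inequality bounds the probability that it fails by $\exp(-J^2/(32M))$. Since $T$ is fixed, the actual and ideal runs agree with probability tending to one.

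*The output.* In the ideal run, at most $TJ=o(M)$ contexts are ever heavy. On all other contexts, the output policy depends only on $\xi$. Among such contexts with the same $\xi$, its total cost is at least the smaller of the two label counts. Hence $\Delta(\pi)/M\ge B/(1+q)-o(1)$ in probability.

As $B>\tau U$, the probability that $\Delta(\pi)\le\tau\Delta_0$ tends to zero. By averaging, some fixed instance satisfies the hypothesis of Theorem 1(c) and makes this probability less than $1/2$. ∎

We will apply Lemma 3 to mixtures of *threshold profiles*. For $j\in\mathbb Z$, let $\psi_j(k)=\rho^{(k-j)_+}$, and let $q_j$ and $v_j$ be the corresponding values of $q$ and $v$.

**Lemma 4.** *If some $T$-call booster succeeds, then for every $j$,*

$$v_j\le\begin{cases}\delta\max\{q_j,\ 2m\}&\text{if }\tau\le1/2,\\[2pt]\delta\max\{\frac{k_-}K(1-q_j),\ 2m\}&\text{if }\tau>1/2.\end{cases}$$

*Proof.* Let $\bar U=k_-/(K-\tau k_+)$ and $\bar q=\tau\bar U\in(0,1)$. A profile with $q=\bar q$ has $U=\bar U$, and $(1-\tau)\bar U=\frac{k_-}K(1-\bar q)$.

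The constants 0 and 1 are profiles with $v=0$. Mix $\psi_j$ with 0 if $q_j\ge\bar q$, and with 1 otherwise, so as to obtain a profile with $q=\bar q$. This profile is at most one, so $B=q=\tau U$. Moreover,

$$v=v_j\Big/\max\Big\{\frac{q_j}{\bar q},\frac{1-q_j}{1-\bar q}\Big\}.$$

Suppose that $v>\delta m\bar U$, which means $q-v<\tau^\star U$. Mixing in slightly more of the constant 1 preserves this strict inequality and makes $B>\tau U$. That contradicts Lemma 3. Therefore

$$v_j\le\delta m\max\Big\{\frac{q_j}\tau,\ \frac{k_-}K\cdot\frac{1-q_j}{1-\tau}\Big\},$$

which implies both claims. ∎

### B.3 Proof of Theorem 2

**Part (a).** Take $k_+=\lceil K/2\rceil$ and $k_-=\lfloor K/2\rfloor$, so that $\Gamma\le4.5\gamma/K\le0.075$. Suppose that a $T$-call booster succeeds, where $T\ge1$. Let $\tau'=\min\{\tau,1/2\}$ and $L'=\ln(1/\tau')\le L$.

*Step 1: a preliminary bound.* Let $w$ be the likelihood ratio, with respect to $P$, of $T$ independent signs with mean $-\gamma_-$. It is a profile with $q=v=1$. Put $\zeta=\mathbb E_P[\min\{1,w\}]$. For $s\in[0,1]$, the profile $s+(1-s)w$ has

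$$U=1,\qquad q-v=s,\qquad B=s+(1-s)\zeta .$$

We have $(\tau-\tau^\star)/(1-\tau^\star)\le\tau'$, where the case $\tau>1/2$ uses $\delta\le1$. If $\zeta>\tau'$, Lemma 3 would therefore apply, with $s=0$ when $\tau^\star=0$ and with $s$ slightly below $\tau^\star$ otherwise. So $\zeta\le\tau'$.

By Cauchy–Schwarz and $\tau'\le1/2$,

$$(\mathbb E_P\sqrt w)^2\le\mathbb E_P[\min\{1,w\}]\;\mathbb E_P[\max\{1,w\}]=\zeta(2-\zeta)\le\tau'(2-\tau')\le e^{-L'/3}.$$

On the other hand, independence and the AM–GM inequality give

$$(\mathbb E_P\sqrt w)^2=\left(\frac{\sqrt{(1+\gamma_+)(1-\gamma_-)}+\sqrt{(1-\gamma_+)(1+\gamma_-)}}2\right)^{2T}\ge(1-\Gamma^2)^{T/2}\ge e^{-\Gamma^2T}.$$

Hence

$$L'\le3\Gamma^2T.\tag{9}$$

This rules out $T=1$, and therefore also boosters that make no calls.

*Step 2: a distribution function that increases slowly.* Let $Y$ be a nonnegative integer variable, independent of $\xi\sim P$, with $\Pr(Y\ge i)=\rho^i$ for $i\ge0$. Define

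$$G_j=\mathbb E_P[\psi_j(N_{T-1})]=\Pr(N_{T-1}-Y\le j).$$

Conditioning on $\xi_T$ gives

$$q_j=\frac{1-\gamma_+}2G_j+\frac{1+\gamma_+}2G_{j-1},\qquad v_j=\frac{1-\gamma_+^2}{2\Gamma}(G_j-G_{j-1}).$$

Thus $G_{j-1}\le q_j\le G_j$ and $G_j-G_{j-1}\le3\Gamma v_j$.

Let $u_j=m+G_j$ if $\tau\le1/2$, and $u_j=m+1-G_j$ otherwise. Lemma 4 yields $|u_j-u_{j-1}|\le6\Gamma\delta\max\{u_j,u_{j-1}\}$. Since $6\Gamma\delta\le1/2$,

$$|\ln u_j-\ln u_{j-1}|\le12\Gamma\delta.\tag{10}$$

*Step 3: concentration.* Let

$$j_0=\big\lfloor\mathbb E_PN_{T-1}-\sqrt{2TL}\big\rfloor-\lceil2L'/\Gamma\rceil,\qquad j_1=\big\lceil\mathbb E_PN_{T-1}+\sqrt{2TL}\big\rceil .$$

Hoeffding's inequality and $\rho\le e^{-2\Gamma}$ give

$$G_{j_0}\le m^4+\tau'^4\le\tau'/4,\qquad1-G_{j_1}\le m^4\le m/4 .$$

So one of $u_{j_0},u_{j_1}$ is at most $5m/4$, and the other is at least $m+3/4$. The ratio of the larger to the smaller is at least $(3+4m)/(5m)\ge m^{-1/2}$. By (10),

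$$j_1-j_0\ge\frac{L}{24\Gamma\delta}.$$

Meanwhile, (9) and $L'\le L$ give $3\le L'/\Gamma\le\sqrt{3TL}$, so

$$j_1-j_0\le2\sqrt{2TL}+2L'/\Gamma+3\le9\sqrt{TL}.$$

Comparing the two bounds,

$$T\ge\frac{L}{(216\,\Gamma\delta)^2}\ge\frac{K^2L}{(972\,\gamma\delta)^2}\ge10^{-6}\frac{K^2L}{\gamma^2\delta^2}.$$

**Part (b).** The upper bound follows from (4), since $L\to\infty$ as $\tau\to1$.

For the lower bound, take $k_-=1$ and $k_+=K-1$. Then $\gamma_+=\gamma/(K-1)$ and $\Gamma=K\gamma_+$. Let

$$z=\sqrt{(2-\eta)L},\qquad T=\Big\lfloor\frac{z^2}{\gamma_+^2\delta^2}\Big\rfloor,\qquad j=\Big\lceil\frac{T(1+\gamma_++\delta\gamma_+)}2\Big\rceil,\qquad d=\lceil1/\Gamma\rceil .$$

By symmetry of the coordinates and $\mathbb E_P[\xi_t]=\gamma_+$,

$$\Gamma v_j=\mathbb E_P\Big[(1-\psi_j)\Big(\frac1T\sum_t\xi_t-\gamma_+\Big)\Big].$$

The first factor vanishes unless $N_T>j$, in which case the second exceeds $\delta\gamma_+$. Hence, whenever $q_j<1$,

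$$v_j>\frac\delta K(1-q_j).\tag{11}$$

Since $\rho^d\le e^{-2}$, we have $1-q_j\ge\frac12P(N_T\ge j+d)$. As $\gamma\to0$ with $\tau$ fixed, the central limit theorem shows that this probability tends to the standard normal upper tail at $z+2\delta/(Kz)$. As $\tau\to1$, that tail is $m^{1-\eta/2+o(1)}$, which eventually exceeds $4Km$.

Thus, for $\tau$ close enough to one and then $\gamma$ small enough, $(1-q_j)/K>2m$. Together with (11), this violates the conclusion of Lemma 4. No $T$-call booster succeeds, so $T^\star\ge T+1>z^2/(\gamma_+\delta)^2$, as claimed. ∎
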